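# The Price of Sliding-Window Fairness in Restless Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless Multi-Armed Bandits (RMAB) are used to allocate scarce interventions, and reward-maximizing policies can leave many arms unserved. Li and Varakantham [2022] proposed a strong remedy: every arm must be activated at least $\eta$ times in every window of $L$ steps, on every sample path. We determine what this guarantee costs compared with requiring the rate $\eta/L$ only on average, for large populations and long windows. For observed and collapsing arms, the loss per arm is always $O(L^{-1/2})$, and this order is attained at corners of the rate–reward curve. Under a nondegeneracy condition it is $(c+o(1))\log L/L$, with $c$ explicit. When rewards carry continuous observed shocks, it is $(c'+o(1))L^{-2/3}$, with $c'$ explicit. The lower bounds hold against all history-dependent policies. In contrast, serving starved arms only at their deadlines can lose a constant, however long the window is.

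## 1 Introduction

A health program with few workers must decide each day which beneficiaries to contact. RMAB models this problem well [Whittle, 1988; Mate et al., 2020], but its usual policies concentrate on the most responsive arms. Li and Varakantham [2022] therefore imposed a sliding-window constraint. Their algorithm, FaWT, follows the Whittle ranking and overrides it when a window is about to fail. Their experiments suggest that little reward is lost once the window is long.

Later work has mostly adopted weaker guarantees. Herlihy et al. [2023] point to the difficulty of combining time-indexed fairness with indices, and use a floor on activation probabilities instead. Wang et al. [2024] require a minimum long-run activation rate. Mao and Perrault [2025] keep hard service constraints and plan by integer programming. Optimality gaps that vanish with the number of arms are known without window constraints [Zhang et al., 2025], and exact windows have been studied for linear bandits [Hosseini et al., 2026].

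These results leave open how much reward a planner gives up by choosing the strong guarantee over the weak one. Dynamic programming gives little insight, because the state of even one arm must record its last $L$ actions.

**Contributions:** To our knowledge, these are the first tight bounds on this loss in RMAB.

- For observed and collapsing arms, the worst-case loss has order $L^{-1/2}$ (Theorem 1).
- In the nondegenerate case we find the exact coefficient of $\log L/L$ and a simple controller that attains it (Theorem 2). Deadline-only service can lose a constant (Corollary 1).
- For arms with continuous shocks we find the exact coefficient of $L^{-2/3}$ (Theorem 3).

The closest precedent is the cost–delay tradeoff of a controlled queue, where linear pieces, corners and curvature also give three regimes [Berry and Gallager, 2002; Neely, 2007; Vineeth and Mukherji, 2013]. A buffer has a fixed boundary. In our problem the boundary is the arm's own history, which the planner can both see and shape. Cutting a moving-sum constraint into non-intersecting paths is an idea of Shepp [1971], and the repulsion energy $\pi^2/(6s^2)$ of such paths is classical [Fisher, 1984].

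## 2 Problem Description

An arm has a finite state space and two transition matrices, passive and active, with all entries at least $p>0$. We consider two observation models.

- The state of an **observed** arm is always seen.
- The state of a **collapsing** arm is seen only on activation. Its information state is the last observation together with its age.

Write $x_t$ for the information state, $P^0,P^1$ for its kernels, and $a_t\in\{0,1\}$ for the action. The reward is $r(x_t,a_t)+a_t\xi_t$. Here $r$ is the conditional mean of a $[0,1]$-valued function of the true state and the action. The shocks $\xi_t$ are i.i.d., independent of the transitions, and seen before acting, as in Rust [1987].

An arm is **discrete** if $\xi_t=0$. This covers both settings of Li and Varakantham [2022]. An arm is **smooth** if $\xi_t$ has finite variance and a continuous positive density on $\mathbb R$.

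There are $N$ independent arms of finitely many types, with $w_jN$ arms of type $j$. Fix $0<\rho<\alpha<1$, and let $S_t=a_0+\dots+a_{t-1}$. An arm is treated **fairly** if, on every sample path,
$$U_t:=S_t-S_{t-L}-\rho L\ge0\qquad\text{for all }t\ge L. \tag{1}$$
This is the window constraint with $\eta=\lceil\rho L\rceil$. We call $U_t$ the *surplus*.

A policy is feasible if it treats all arms fairly and activates at most $k=\alpha N$ arms per step. Let $\mathrm{OPT}(N,L)$ be the best long-run average reward per arm, defined with a $\liminf$.

All limits take $L\to\infty$ with the types, $w_j$, $\rho$ and $\alpha$ fixed. They are uniform over $N\ge L^2$ and over initial states. Constants $c,C>0$ never depend on $N$, $L$ or the horizon.

## 3 Background: Whittle's Relaxation

Pay a single arm a price $\mu$ per activation, and let $\psi(\mu)$ be its optimal average reward. With $G(y)=\mathbb E(y+\xi)^+$, there is a bounded $h_\mu$ such that
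$$\psi(\mu)+h_\mu=r(\cdot,0)+P^0h_\mu+G(y_\mu),\qquad y_\mu=\mu+r(\cdot,1)-r(\cdot,0)+(P^1-P^0)h_\mu. \tag{2}$$
Indeed, both matrices contract total variation by a factor $1-p$. The discounted value functions therefore have span at most $1/p$, and are $1/p$-Lipschitz in the belief for collapsing arms. Letting the discount factor tend to one gives (2).

The **gap** of step $t$ is $\ell_t=(y_\mu(x_t)+\xi_t)^+-a_t(y_\mu(x_t)+\xi_t)\ge0$. By (2), the expected $T$-step reward of any policy is
$$T\psi(\mu)-\mu\,\mathbb ES_T-\mathbb E\sum_{t<T}\ell_t+O(1). \tag{3}$$

The concave function $g(q)=\inf_\mu(\psi(\mu)-\mu q)$ is the **rate–reward curve**. Imposing the budget and fairness only on average gives
$$R^*=\max\Big\{\sum_jw_jg_j(q_j):\ \rho\le q_j\le1,\ \sum_jw_jq_j\le\alpha\Big\}.$$
The **price of the window** is
$$\Delta=R^*-\mathrm{OPT}(N,L).$$

Fix an optimal $(q_j)$, and call $j$ a *floor type* if $q_j=\rho$. Let $\lambda$ be the left derivative of $R^*$ in $\alpha$. By concave duality, $\lambda(\alpha-\sum_jw_jq_j)=0$, and there are $\nu_j\ge0$, zero except for floor types, such that $q_j\in\partial\psi_j(\mu_j)$ for $\mu_j=\nu_j-\lambda$. For a floor type with $g_j$ differentiable at $\rho$, this means $\nu_j=\lambda-g_j'(\rho)$. Gaps of type $j$ are measured at $\mu_j$.

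Since $R^*=\lambda\alpha+\sum_jw_j(\psi_j(\mu_j)-\nu_j\rho)$, equation (3) gives the following identity. If the mean activation rate over $T$ steps is $\bar a$, the mean reward falls short of $R^*$ by
$$\lambda(\alpha-\bar a)+\frac1N\sum_{i=1}^N\frac1T\,\mathbb E\Big[\sum_{t<T}\ell^i_t+\nu_{j(i)}(S^i_T-\rho T)\Big]+O(1/T). \tag{4}$$

## 4 The Price of Fairness in RMAB

### 4.1 Discrete Arms, Worst Case

**Theorem 1.** *If all arms are discrete, then $\Delta=O(L^{-1/2})$. Suppose also that some type has $\nu_j>0$ and that $g_j$ is not differentiable at $\rho$. If this type is collapsing, assume that $1/\rho$ is not an integer. Then $\Delta=\Theta(L^{-1/2})$.*

*Proof Sketch.* We keep each activation count within $\sqrt L$ of a line slightly steeper than $\rho t$. At a corner, the count fluctuates by $\sqrt L$ per window, and removing these fluctuations has a linear cost. The detailed proof is in Appendix B. □

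### 4.2 Discrete Arms, Regular Floor

Call every state of an observed arm *fresh*. Call a state of a collapsing arm fresh if it directly follows an activation. A **move** leads from one fresh state to the next: it is an action for an observed arm, and a delay until the next activation for a collapsing arm.

A **rule** chooses a move at each fresh state $s$. This move has a duration $d(s)$, a number of activations $n(s)\in\{0,1\}$, and transition probabilities $P(s,s')\ge p$.

**Definition 1.** The floor $\rho$ is **regular** for a floor type $j$ if exactly two rules $\pi_-,\pi_+$ are optimal at price $\mu_j$, and their rates satisfy $q_-<\rho<q_+$. For collapsing arms we also require that never activating is not optimal at $\mu_j$.

Regularity can fail only if $\rho$ is the rate of an optimal rule, if three rules tie, or if a rule of a collapsing arm ties with never activating.

For a regular floor, let $\theta_j$ be the $\theta>0$ at which the matrix
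$$\big[P(s,s')\,e^{\theta(\rho\,d(s)-n(s))}\big]_{s,s'} \tag{5}$$
of the faster rule $\pi_+$ has spectral radius one. Set $\theta_j=\infty$ if there is no such value.

**Theorem 2.** *If all arms are discrete and $\rho$ is regular for every floor type, then*
$$\Delta=\Big(\sum_{j:\,q_j=\rho}\frac{w_j\nu_j}{\theta_j}+o(1)\Big)\frac{\log L}{L}.$$

Floor types use the following controller. A *push up* activates for $H$ consecutive steps. A *push down* rests for $H-1$ steps and then activates.

> **Algorithm 1: Envelope Tracking**
>
> **Input:** rules $\pi_\pm$, constants $0<\theta'<\theta$, $\varepsilon>0$ and $H$, and the margin $b=(\log L)/\theta'$.
>
> Put $Z_t=S_t-\rho t$, with $Z_u=-b$ for $u<0$. Maintain
> $$\gamma_t=b+\max_{u\le t}\big(Z_u-\varepsilon|t-L-u|\big),\qquad X_t=Z_t-\gamma_t.$$
> Activate once. Then, whenever the previous instruction has finished:
>
> 1. If $X_t\le-b+H$, push up.
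> 2. If $X_t\ge\sqrt L$, push down.
> 3. Otherwise make the move of $\pi_+$ if $X_t<0$, and the move of $\pi_-$ if $X_t\ge0$.

*Proof Sketch.* The target $\gamma$ is a raised Lipschitz envelope of the path one window earlier. The arm falls $b$ below it with probability $O(1/L)$, while its upward fluctuations raise the envelope by only $O(1)$ per window. Conversely, a large deviation exhausts an average surplus $\bar U$ at rate about $e^{-\theta\bar U}$, whatever history the planner has arranged. The detailed proof is in Appendix C. □

**Corollary 1.** *Let $j$ be a discrete floor type with $\rho$ regular and $\theta_j<\infty$. For large $L$, every feasible policy that eventually activates type-$j$ arms only when (1) would otherwise fail earns at most $R^*-c$.*

### 4.3 Smooth Arms

For a smooth floor type, let $\kappa_j=-g_j''(\rho)$. Let $\sigma_j^2=\lim\mathrm{Var}(S_T)/T$ under the optimal policy at price $\mu_j$. Both exist and are positive (Lemma 6).

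**Theorem 3.** *If all arms are smooth, then*
$$\Delta=\Big(\frac12\sum_{j:\,q_j=\rho}w_j\,\kappa_j^{1/3}\big(3\pi\,\nu_j\sigma_j^2\big)^{2/3}+o(1)\Big)L^{-2/3}.$$

*Proof Sketch.* Cut time into laps of length $L$. Constraint (1) says that the paths of $S_t-\rho t$ in successive laps are ordered. On the time scale $L^{2/3}$, they become controlled Brownian motions. Keeping many of them ordered at mean spacing $s$ requires control energy $\pi^2/(6s^2)$ per path, while the spacing consumes extra activations. The constant is $\min_s\{\kappa\sigma^2\pi^2/(6s^2)+\nu\sigma s\}$. The detailed proof is in Appendix D. □

## 5 Example

Take two equally frequent types of observed two-state arms, with reward one in the good state. The table gives the probability of being good at the next step.

| | bad, passive | good, passive | active |
|---|---|---|---|
| Type 1 | 1/4 | 1/2 | 1/2 |
| Type 2 | 1/10 | 1/10 | 9/10 |

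Here $g_1(q)=\min\{1/3+q/3,\,1/2\}$ and $g_2(q)=1/10+4q/5$.

Let $\alpha=1/2$ and $\rho=1/3$. Then $\lambda=4/5$ and $\nu_1=7/15$. The two optimal rules of type 1 are "never activate" and "activate when bad". Equation (5) becomes $e^{\theta/3}+e^{-2\theta/3}=2$, so $e^{\theta/3}$ is the golden ratio $\varphi$, and
$$\Delta\sim\frac{7}{90\log\varphi}\cdot\frac{\log L}{L}.$$

Type 2 always has the larger Whittle index and can fill the budget. FaWT therefore serves type 1 only at deadlines, and it loses a constant in average reward by Corollary 1. With $\alpha=2/3$ and $\rho=1/2$, the same arms have $\Delta=\Theta(L^{-1/2})$.

## 6 Conclusion

Fairness in every window costs asymptotically no more than fairness on average, and the shape of the rate–reward curve at the floor determines how fast the difference vanishes. In general, this requires serving starved arms ahead of their deadlines. We have not determined the leading constant at corners. For the other non-regular floors we prove only the $O(L^{-1/2})$ upper bound.

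## A Reduction to a Single Arm

### A.1 Lower bounds

Seen from one arm, a feasible policy is a fair single-arm policy with independent randomization. Let $\mathcal F_t$ be the information at step $t$ before $\xi_t$ is seen.

We have $\sum_{t=L}^TU_t=L(S_T-\rho T)+O(L^2)$. Choose horizons along which the arm's term in (4) attains its $\liminf$ and the time averages of $\mathbb E\ell_t$ and $\mathbb EU_t$ converge, to $\bar\ell$ and $\bar U$. That term then tends to
$$J=\bar\ell+\nu\bar U/L\ge0.$$
So if every fair policy of type $j$ has $J\ge J_j$, then $\Delta\ge\sum_jw_jJ_j$. Averages over $t$ below are taken along these horizons. We drop the index $j$ when discussing one type.

### A.2 Upper bounds

**Lemma 1.** *Give each type a fair policy for $N^2$ steps. Suppose that, started from the stationary laws of $P^1$, these policies have population mean rate at most $\alpha$ and mean reward $R$. Then $\mathrm{OPT}\ge R-C\sqrt{\log N/N}$.*

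*Proof.* Assign each arm in turn the next $\eta$ residues modulo $L$. This periodic *base schedule* is fair. For large $L$, its load is at most $\alpha'N$, where $\alpha'=(\rho+\alpha)/2$.

*Recovery.* We show that from any feasible history we can return to the base schedule within $3N^2$ steps. Repeating the last $L$ action vectors is feasible. Delete activations from this periodic pattern until each arm has exactly $\eta$.

Suppose the pattern differs from the base. Residues that miss no base activation carry at least their base load, and the two total loads agree. Hence some residue that misses a base activation has load below $k$. Add that activation, wait $L$ steps, delete a non-base activation of the same arm, and wait $L$ more. Every window contains a fair pattern throughout, and at most $\eta N$ exchanges are needed.

*Epochs.* A *cycle* consists of $N$ consecutive activations followed by the given policy. A *run* consists of $N^2$ cycles followed by $N$ activations. Put $\delta=2\sqrt{\log N/N}$.

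Each epoch begins with $L$ base steps. Each arm independently stays on the base schedule with probability $2\delta/(\alpha-\alpha')$. Otherwise it leaves the base for one run, starting at a time uniform over an interval of $N$ cycle lengths. The epoch ends $4N^2$ steps after the last possible run ends.

This is fair. A window meets at most one piece other than the blocks of $N$ activations, so it has at most $L-\eta$ passive steps.

*Load.* After $N$ activations, the state is within $(1-p)^N$ of the stationary law in total variation. So the activation probability at each position of a cycle is the same in all cycles, up to that error.

Let $p_t$ be the probability, common to all arms, of being in a run at step $t$. Averaging over the starting time bounds the expected load by
$$(1-p_t)\alpha'N+p_t\alpha N+O(1)\le(\alpha-\delta)N.$$
By Hoeffding's inequality and a union bound over $O(N^4)$ steps, the intended load ever exceeds $k$ with probability $O(N^{-4})$. At the first such step, use the recovery procedure instead and finish the epoch on the base schedule.

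All but an $O(\delta)$ fraction of arm-steps follow the given policies. By Cauchy–Schwarz, abandoned epochs change the mean reward by $O(N^{-2})$. □

Let $\omega_L$ be one of $L^{-1/2}$, $\log L/L$ and $L^{-2/3}$. A **plan of cost** $J$ for type $j$ is a fair policy that satisfies, for every initial state and every $T$,
$$q_jT-CL\le\mathbb ES_T\le(q_j+C\omega_L)T+CL,\qquad \mathbb E\Big[\sum_{t<T}\ell_t+\nu_j(S_T-\rho T)\Big]\le JT+CL.$$
Sections B.1 and D.3 construct plans of cost $o(1)$ for every budget above $\rho$.

**Lemma 2.** *If each type has a plan of cost $J_j$, then $\Delta\le\sum_jw_jJ_j+o(\omega_L)$.*

*Proof.* Run the plans for $N^2$ steps, and let $\bar a$ be their mean rate. By (4), their reward is at least
$$R^*+\lambda(\bar a-\alpha)-\sum_jw_jJ_j-O(1/N),$$
and it is at most $R^*+o(1)$. If $\bar a\le\alpha$, then $\lambda(\alpha-\bar a)=O(1/N)$ by complementary slackness.

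Otherwise $0<\bar a-\alpha=O(\omega_L)$. Fix a small $\delta>0$. Plans for the budget $\alpha-\delta$ have rate at most $\alpha-\delta+o(1)$ and reward at least $R^*(\alpha-\delta)-o(1)$. Using them instead with probability at most $(\bar a-\alpha)/(\delta-o(1))$ restores the rate $\alpha$. This loses at most
$$(\bar a-\alpha)\Big(\frac{R^*(\alpha)-R^*(\alpha-\delta)}{\delta}+o(1)\Big).$$
The quotient tends to $\lambda$ as $\delta\to0$, so this loss cancels the term $\lambda(\bar a-\alpha)$ up to $o(\omega_L)$.

Apply Lemma 1. Its error is $o(\omega_L)$ because $N\ge L^2$. □

## B Proof of Theorem 1

### B.1 Upper bound

Every fresh state is recurrent under every rule. Hence a rule is optimal exactly when all its moves have zero gap.

We claim that each one-sided derivative of $\psi$ at $\mu$ is the rate of a rule optimal at $\mu$. The one exception is a zero derivative for a collapsing arm, in which case never activating is optimal.

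For observed arms, $\psi$ is a maximum over finitely many rules, and the claim is clear. For collapsing arms, let $r_0\le\psi$ be the average passive reward. If $\psi(\mu)>r_0$, the greedy policy of (2) has finite delays, so it is a rule with positive rate in $\partial\psi(\mu)$. Rules of rate at least $c$ have delays at most $1/(pc)$, so there are finitely many. Taking one-sided limits in $\mu$ proves the claim for positive derivatives.

If $0\in\partial\psi(\mu)$, then $\psi$ is constant to the left of $\mu$, so $\psi(\mu)=r_0$. In that case any run of rests has total gap $O(1)$, by telescoping (2) and geometric mixing.

**Lemma 3.** *Let $q\in\partial\psi(\mu)\cap(0,1)$. For small $v=|q'-q|$ and large $b$, some policy keeps $|S_t-q't|\le b$ surely and has $\mathbb E\sum_{t<T}\ell_t\le C(1+T(v+1/b))$.*

*Proof.* Put $D_t=S_t-q't$. Activate once. Follow an optimal rule of rate at least $q$ until a move ends with $D\ge b/2$. Then follow an optimal rule of rate at most $q$ until a move ends with $D\le-b/2$, and repeat. In the exceptional case, the slow phase is a single rest ended by an activation.

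There are at most $2+T/b$ phases. Each has gap $O(1)$ apart from the following pushes. When a move ends with $|D|\ge3b/4$, push toward zero. Then $|D|\le b$ always.

Let $f$ solve the Poisson equation $f(s)+(\text{rate})\,d(s)=n(s)+Pf(s)$ of the current rule, and put $W=D+f(s)$. Define
$$V=((-W-2b/3)^+)^2\ \text{ in fast phases},\qquad V=((W-2b/3)^+)^2\ \text{ in slow phases}.$$
A single rest needs no push, and we set $V=0$ there. Thus $V=0$ at phase changes.

An ordinary move raises $V$ by at most $C(1+bv)$ in expectation. For a large constant $H$, a push lowers $V$ by at least $cb$. So the expected number of pushes is $O(1+T(v+1/b))$, and each has gap $O(1)$. □

For a floor type, take $b=\sqrt L$ and $q'=\rho+2b/L$. Every window has at least $q'L-2b=\rho L$ activations, and the cost is $O(L^{-1/2})$.

If $\rho<q_j<1$, take $q'=q_j$ and $b=(q_j-\rho)L/2$, which has cost $O(1/L)$. If $q_j=1$, always activate. Lemma 2 gives the upper bound.

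### B.2 Lower bound

At a corner, $\psi$ has slope $\rho$ on a nontrivial interval $[\mu',\mu'']$ containing $\mu_j$. Put $f=(h_{\mu''}-h_{\mu'})/(\mu''-\mu')$, and let $\ell',\ell''$ be the gaps at these two prices. Subtracting the two instances of (2) gives
$$a-\rho+P^af(x)-f(x)=\frac{\ell'-\ell''}{\mu''-\mu'}. \tag{6}$$
By (3), the averages of $\ell'$ and $\ell''$ differ from $\bar\ell$ by $O(\bar U/L)$. Since $\nu>0$, both are $O(J)$.

The function $f$ is not constant on fresh states. Otherwise, summing (6) along a move of a rule optimal on the whole interval would give $n=\rho d$, which our hypotheses exclude.

Sum (6) over a window. This gives
$$|M|\le U_{t+L}+C+C\sum_{u=t}^{t+L-1}(\ell_u'+\ell_u''),\qquad M=\sum_{u=t}^{t+L-1}\big(f(x_{u+1})-P^{a_u}f(x_u)\big).$$
Here $M$ is a martingale sum with bounded increments, so $\mathbb EM^4\le CL^2$. Each activation contributes conditional variance at least $c$, so fairness gives $\mathbb EM^2\ge cL$. By Hölder's inequality, $\mathbb E|M|\ge c\sqrt L$. Averaging over $t$ yields $c\sqrt L\le C+CLJ$. □

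## C Proof of Theorem 2 and Corollary 1

For the rule $\pi_\pm$, let $\beta_\pm(z)$ be the number $\beta$ at which $[P(s,s')e^{\beta d(s)-zn(s)}]$ has spectral radius one. The logarithm of this radius is analytic and convex in $(\beta,z)$ [Kingman, 1961]. Hence $\beta_\pm$ is analytic and concave, with $\beta_\pm(0)=0$ and $\beta_\pm'(0)=q_\pm$. In particular, $\beta_+(z)>\rho z$ for $0<z<\theta$.

Normalizing this matrix by its Perron vector gives a tilted chain of rate $\beta'(z)$. On a path of duration $t$ with $S$ activations, its likelihood ratio is within a constant factor of $e^{\beta(z)t-zS}$. The law of large numbers for the tilted chain gives, under the original rule,
$$\Pr\Big[\max_{t\le m}|S_t-\beta'(z)t|\le m^{2/3}\Big]\ge e^{-(\beta(z)-z\beta'(z))m-o(m)}. \tag{7}$$

### C.1 Upper bound

**Lemma 4.** *For each $\theta'<\theta$ and suitable $\varepsilon,H$, Algorithm 1 is a plan of cost $(\nu\log L/\theta'+C)/L$.*

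*Proof.* Choose $\varepsilon$ with $\beta_+(\theta')>(\rho+\varepsilon)\theta'$ and $q_-<\rho-\varepsilon$. Then $\varepsilon<\min(\rho,1-\rho)$. Let $H$ exceed the durations of the moves of $\pi_\pm$.

*Fairness.* We show by induction that
$$|\gamma_{t+1}-\gamma_t|\le\varepsilon,\qquad -b\le X_t\le\sqrt L+H.$$
In one step, each old term in the maximum changes by at most $\varepsilon$. The new term contributes $b+Z_{t+1}-\varepsilon L<\gamma_t-\varepsilon$ for large $L$. This proves the first bound.

Hence $X$ changes by at most one per step, rises during a push up, and falls over a push down. This proves the second bound. Taking $u=t-L$ in the maximum gives $Z_t\ge\gamma_t-b\ge Z_{t-L}$, which is (1).

*Gap.* The matrix $[Pe^{\theta'((\rho+\varepsilon)d-n)}]$ of $\pi_+$ has spectral radius below one. For small $z>0$, so does the matrix $[Pe^{z(n-(\rho-\varepsilon)d)}]$ of $\pi_-$. Let $\phi_+,\phi_-$ be their right Perron vectors. At decision times, put
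$$V^+=e^{-\theta'X}\phi_+(s),\qquad V^-=e^{zX}\phi_-(s).$$
A move of $\pi_+$ contracts $V^+$ in expectation. So does a push up, if $H$ is large. The other two instructions start with $X\ge0$ and leave $V^+$ bounded. The same holds symmetrically for $V^-$. So each function satisfies $\mathbb E[V_{\rm next}\mid\mathcal F_t]\le(1-c)V+C$.

At a time $i$ steps before the next decision, extend $V$ as $(1-c)^{-i/H}\mathbb E[V_{\rm next}\mid\mathcal F_t]$. The drift inequality then holds at every step, with factor $(1-c)^{1/H}$. Using $X_0=0$ and $X_u\le\sqrt L+H$, we obtain
$$\mathbb Ee^{-\theta'X_t}\le C,\qquad\mathbb Ee^{zX_t}\le C,\qquad\mathbb E[e^{zX_t}\mid\mathcal F_u]\le C\quad(0\le u\le t-L/4). \tag{8}$$
Thus a push starts at any given step with probability $O(1/L)$. Only pushes and the first step have positive gap.

*Rate.* An index $u\ge0$ with $u>t-L/4$ cannot attain the maximum in $\gamma_t$. Indeed, such an index has $Z_u\le\gamma_t+\varepsilon L/4+\sqrt L+H$ and a penalty of at least $3\varepsilon L/4$. Indices $u<0$ contribute at most zero to $\gamma_t$.

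Since $Z_t=X_t+\gamma_t$, the bounds (8) show that $m_t=\mathbb Ee^{zZ_t}$ satisfies
$$m_t\le C\Big(1+e^{zb}\sum_{0\le u\le t-L/4}m_u\,e^{-z\varepsilon|t-L-u|}\Big).$$
Let $\chi=(b+C_1)/L$, which is below $\varepsilon/2$ for large $L$. Then
$$\sum_ue^{z\chi u-z\varepsilon|t-L-u|}\le C_2\,e^{z\chi t-z(b+C_1)},$$
with $C_2$ independent of $C_1$. For large $C_1$, induction gives $m_t\le2Ce^{z\chi t}$. By Jensen's inequality, $\mathbb EZ_T\le\chi T+O(1)$. □

Use the $O(1/L)$ plans of Section B.1 for the other types, apply Lemma 2, and let $\theta'\uparrow\theta$. This proves the upper bound.

### C.2 Lower bound

**Lemma 5.** *Let $\rho$ be regular, $\theta<\infty$ and $\varepsilon>0$. There is $c>0$ such that, for large $L$, every fair policy with $\bar U\le cL$ has $\bar\ell\ge c\,e^{-(1+\varepsilon)\theta\bar U}$.*

*Proof.* Call a move *costly* if its total gap is positive. A costly move of duration $d$ has gap at least $cd$. For collapsing arms this follows because the gap is $d(\psi-r_0)+O(1)$, with $\psi>r_0$. Hence, averaged over $t$,
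$$\Pr[\text{a costly move meets }[t,t+M]]\le CM\bar\ell. \tag{9}$$

Since there are exactly two optimal rules, they differ at exactly one fresh state $s_0$. A policy without costly moves therefore only chooses, at each visit to $s_0$, which rule to use for the next excursion. We may draw these excursions from two independent i.i.d. stacks, one fast and one slow. Any policy agrees with such a policy until it first departs from the zero-gap moves.

*Parameters.* Put $v=\beta_+'(\theta)<\rho$. The exponent in (7) for $\pi_+$ at $\theta$ is $\theta(\rho-v)$. Let
$$m=\Big\lceil\frac{(1+\varepsilon/2)\bar U}{\rho-v}\Big\rceil+m_0,$$
with $m_0$ a large constant. Then $\rho m-\bar U\ge(v+4\varepsilon')m$ for a constant $\varepsilon'>0$.

If $v\ge q_-$, put $z=0$ and $M=m$.

If $v<q_-$, then $\beta_-$ is not linear. Otherwise, the positive diagonal of its matrix would force $n=q_-d$ for every move of $\pi_-$. Every move of $\pi_+$ would then have $n\ge q_-d$, giving $v\ge q_-$. So for small $z>0$ we have $\delta:=q_--\beta_-'(z)>0$. Put $M=m+\lceil2m/\delta\rceil$. The exponent in (7) for $\pi_-$ at $z$ is at most $z\delta$, and $z\delta M\le4zm$.

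In both cases $M=O(m)$, and $M\le L$ when $c$ is small. We may assume $\bar\ell\le e^{-\theta(\rho-v)m}$, since otherwise the lemma holds. Below, $o(\cdot)$ refers to $m\to\infty$.

*Step 1: demanding histories are common.* By (1), the arm must be activated at least
$$Q_t(u)=S_{t+u-L}-S_{t-L}-U_t$$
times in $[t,t+u)$. For $u\le L$, this number is known at time $t$.

We have $Q_t(m)\le m$, and its average is at least $\rho m-\bar U$. So $Q_t(m)\ge(v+3\varepsilon')m$ with probability at least $\varepsilon'$, averaged over $t$.

By (9), with probability $1-o(1)$ no costly move meets $[t-L,t-L+M]$. Both stacks have rate at least $q_-$. The law of large numbers therefore gives, with probability $1-o(1)$,
$$Q_t(u)-Q_t(m)\ge q_-(u-m)-\varepsilon'm\qquad(m\le u\le M).$$
Hence, with probability at least $\varepsilon'/2$, the history at time $t$ satisfies
$$Q_t(u)\ge(v+2\varepsilon')m+q_-(u-m)\qquad(m\le u\le M). \tag{10}$$

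*Step 2: a deviation forces a costly move.* Condition on such a history, and suppose that the current move has not yet departed from the zero-gap moves. Consider the event that all of the following occur:

- the current move leads to $s_0$;
- the fast stack follows rate $v$ for its first $m$ steps, in the sense of (7);
- the slow stack follows rate $\beta_-'(z)$ for its first $M$ steps.

This event has probability at least $\exp(-(\theta(\rho-v)+4z)m-o(m))$. On it, every policy without costly moves violates (10), as we now check.

If $v\ge q_-$, the count after $m$ steps is at most $vm+o(m)$.

Now let $v<q_-$. If the time spent in the fast stack reaches $m$ at some $u\le M$, the count at $u$ is at most $vm+q_-(u-m)+o(m)$. Otherwise the count at $M$ is at most
$$q_-M-\delta(M-m)+o(m)<q_-(M-m).$$

So on this event a fair policy makes a costly move. By (9), $\bar\ell\ge e^{-(\theta(\rho-v)+5z)m}$ for large $m_0$. Choosing $z$ small proves the lemma. □

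If $\bar U\le(1-\varepsilon)\log L/((1+\varepsilon)\theta)$, Lemma 5 gives $J\ge cL^{-1+\varepsilon}$. Otherwise
$$J\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\nu\log L}{\theta L}.$$
Letting $\varepsilon\to0$ completes the proof of Theorem 2. □

For Corollary 1, a forced activation leaves exactly $\eta$ activations in the window, and resting never increases that count. So eventually $U_t<1$. Lemma 5 gives $\bar\ell\ge c$, and (4) gives the claim. □

## D Proof of Theorem 3

We use two published results.

**Variational formula** [Boué and Dupuis, 1998; Budhiraja and Dupuis, 2000]. Let $B$ be a Brownian motion on a bounded interval, and let $F$ be a bounded Borel functional. Then
$$-\log\mathbb Ee^{-F(B)}=\inf_u\mathbb E\Big[F\Big(B+\int_0^\cdot u\Big)+\frac12\int u^2\Big]. \tag{11}$$
The infimum is over square-integrable progressively measurable $u$. The filtration may be that of $B$, or any larger one in which $B$ is a Brownian motion. We identify $n$ paths on $[0,K]$ with the successive increments of one path on $[0,nK]$.

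**Non-intersecting paths** [Karlin and McGregor, 1959]. Kill $n$ independent Brownian motions when two meet or one leaves $(0,W)$. Their transition density is the determinant of the one-dimensional killed densities. Expanding in sines, the semigroup has $L^2$ norm $e^{-tE_n(W)}$, where
$$E_n(W)=\frac{\pi^2}{2W^2}\sum_{i=1}^ni^2.$$
Moreover, $e^{tE_n(W)}$ times the density converges uniformly as $t\to\infty$, to a function that is positive on strictly ordered interior configurations.

### D.1 Regularity

The *greedy policy* at price $\mu$ activates when $y_\mu(x_t)+\xi_t>0$.

**Lemma 6.** *For a smooth arm, $\psi$ and a normalized $h_\mu$ are $C^2$ in $\mu$, in the supremum norm. Moreover $0<\psi'<1$, $\psi''>0$ and $\sigma>0$.*

*Proof.* The greedy policy activates with probability $G'(y_\mu(x))$, which is bounded away from 0 and 1. Its kernel $P_\mu$ therefore reaches a fixed fresh state $x_*$ from everywhere with probability bounded below. Hence $(c,h)\mapsto c+h-P_\mu h$ is an isomorphism from pairs with $h(x_*)=0$ onto the bounded functions.

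By the mean value theorem, the difference of two solutions of (2) is harmonic for a kernel of the same kind, so it is constant. The implicit function theorem now gives the $C^2$ dependence.

Put $f=\partial_\mu h_\mu$ and $\dot y=1+(P^1-P^0)f$. Differentiating (2) gives
$$\psi'+f=P^0f+G'(y)\dot y,\qquad\psi'=\langle G'(y)\rangle,\qquad\psi''=\langle G''(y)\dot y^2\rangle, \tag{12}$$
where brackets denote stationary means. Also $\sigma^2=\langle(a_t-\psi'+f(x_{t+1})-f(x_t))^2\rangle$.

If $\psi''=0$ or $\sigma=0$, then $P^0f=f+\psi'$ on the stationary support. This support is closed under $P^0$, so iterating contradicts the boundedness of $f$. □

For a floor type, $\psi'(\mu)=\rho$ and $\psi''(\mu)=1/\kappa$. For any policy, put $e_t=\Pr(a_t=1\mid\mathcal F_t)-G'(y(x_t))$. By (12),
$$a_t-\rho+f(x_{t+1})-f(x_t)=e_t\dot y(x_t)+dM_t. \tag{13}$$
Here $dM_t$ is a bounded martingale difference. Up to $O(|e_t|)$, its conditional variance is a bounded function of $x_t$ with stationary mean $\sigma^2$.

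For bounded $\phi$, the Poisson equation of $P_\mu$ similarly gives, on any stretch of $m$ steps,
$$\mathbb E\max_{u\le m}\Big|\sum_{t<u}(\phi(x_t)-\langle\phi\rangle)\Big|\le C\Big(\sqrt m+\mathbb E\sum_{t<m}|e_t|\Big). \tag{14}$$

Finally, $a(y+z+\xi)\le(y+z+\xi)^+$. So for every $\mathcal F_t$-measurable $z$,
$$\mathbb E[\ell_t\mid\mathcal F_t]\ge ze_t-\big(G(y+z)-G(y)-zG'(y)\big). \tag{15}$$
Taking $z$ to be a small multiple of $e_t$ gives $\mathbb E[\ell_t\mid\mathcal F_t]\ge ce_t^2$.

For fixed $K$, put $m=\lfloor KL^{2/3}\rfloor$ and $\tau=m/K$. We measure time in units of $\tau$ and counts in units of $\sigma\sqrt\tau$.

### D.2 Lower bound

For $n$ paths on $[0,K]$ starting at zero, let $\Phi(Y)=\sum_{i<n}\max_t(Y_i-Y_{i+1})(t)$. Also let
$$\mathcal E(\zeta)=\min_{s>0}\Big(\zeta s+\frac{\pi^2}{6s^2}\Big)=\frac12(3\pi\zeta)^{2/3}.$$

**Lemma 7.** *For $\zeta>2/K$,*
$$\liminf_{n\to\infty}\frac{-1}{nK}\log\mathbb Ee^{-\zeta K\Phi(B)}\ge\mathcal E(\zeta-2/K)-\frac{\zeta+\log K}{K}.$$

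*Proof.* Put $R=n^{2/3}$. The event $\mathcal G$ that $|B_1|$ and $|B_n|$ stay below $R$ fails with probability at most $4e^{-R^2/(2K)}$.

For an integer $w\ge1$, put $W=w+2R+n/K$. On $\mathcal G\cap\{\Phi\le w\}$, consider the starting points $x$ with
$$x_1-R\in(0,1/K),\qquad x_{i+1}-x_i-\max(B_i-B_{i+1})\in(0,1/K).$$
They have volume $K^{-n}$. For each of them, the paths $x_i+B_i$ stay ordered inside $(0,W)$. By Fubini's theorem and the semigroup bound,
$$K^{-n}\Pr[\mathcal G,\ \Phi\le w]\le\frac{W^n}{n!}e^{-KE_n(W)}\le\exp\Big(W-\frac{K\pi^2n^3}{6W^2}\Big).$$
Using $s=W/n$ in the definition of $\mathcal E$, we get
$$e^{-\zeta K(w-1)}\Pr[\mathcal G,\ \Phi\le w]\le K^ne^{\zeta n+\zeta K(2R+1)}\,e^{-W}\,e^{-nK\mathcal E(\zeta-2/K)}.$$
Sum over $w$ and add $\Pr[\mathcal G^c]$, which is superexponentially small in $n$. □

Now let $\nu>0$, and take fair policies with $J=O(L^{-2/3})$ along a sequence $L\to\infty$. Fix $n$ and $K$.

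The *cell* at $t_0$ consists of the $n$ segments of $m$ steps starting at $t_0,t_0+L,\dots,t_0+(n-1)L$. By averaging, some $t_0$ satisfies
$$\mathbb E\Big[\sum_{t\in\rm cell}\ell_t+\frac{\nu m}{L}\sum_{i=1}^{n-1}U_{t_0+iL}\Big]\le nm(J+1/L)=O(1). \tag{16}$$

Let $Y_i$ be the scaled increment of $S_t-\rho t$ on segment $i$. Fairness gives $U_{t_0+iL}\ge\sigma\sqrt\tau\max(Y_i-Y_{i+1})$. So the second term in (16) is at least $(\nu\sigma K+o(1))\Phi(Y)$.

Concatenate the segments in chronological order. By (13), $Y=M^L+A^L+o(1)$, where $M^L$ and $A^L$ are the scaled sums of $dM_t$ and $e_t\dot y(x_t)$. By (15) and (16), $\mathbb E\sum_{\rm cell}e_t^2=O(1)$. Thus $A^L$ has bounded expected energy and is tight. By (14), the predictable variation of $M^L$ converges to $t$.

Put $Q^L=\sum_{\rm cell}\mathbb E[\ell_t\mid\mathcal F_t]$. By the martingale central limit theorem, a subsequence of $(M^L,A^L,Q^L)$ converges in law to some $(B,A,Q)$. The martingale property passes to the limit, so $B$ is a Brownian motion in the filtration of $(B,A)$.

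For a step function $\chi$ on $[0,nK]$, use $z=\chi\,\dot y(x_t)/\sqrt\tau$ in (15). Summing, and applying (12) and (14), gives almost surely
$$Q\ge\sigma\int\chi\,dA-\frac1{2\kappa}\int\chi^2.$$
Take the supremum over a countable dense family of $\chi$. It follows that $A=\int u$ with $Q\ge\frac12\kappa\sigma^2\int u^2$.

Put $\zeta=\nu/(\kappa\sigma)$. Fatou's lemma and (11), applied to truncations of $\Phi$, give
$$nK\liminf\tau J\ge\kappa\sigma^2\,\mathbb E\Big[\frac12\int u^2+\zeta K\Phi(B+A)\Big]\ge-\kappa\sigma^2\log\mathbb Ee^{-\zeta K\Phi(B)}.$$
Let $n\to\infty$ and then $K\to\infty$. By Lemma 7,
$$\liminf L^{2/3}J\ge\kappa\sigma^2\mathcal E(\zeta)=\tfrac12\kappa^{1/3}(3\pi\nu\sigma^2)^{2/3}.$$

### D.3 Upper bound

Weak convergence cannot enforce a constraint on every sample path. The next lemma supplies that guarantee.

**Lemma 8.** *Fix $\mu$. Let $(\gamma_t)$ be a given sequence whose increments are within $v$ of $\psi'(\mu)$, and put $D_t=S_t-\gamma_t$. For small $v$, large $b$ and $|D_0|\le b/2$, some policy keeps $|D_t|<b$ surely and has*
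$$\mathbb E\sum_{t<T}\ell_t\le C\big(1+T(v^2+b^{-2})\big).$$

*Proof.* Put $\Lambda(D)=-\log(1-D^2/b^2)$ and $d=b-|D|$. Then
$$|\Lambda'|\le1/d\le|\Lambda'|+1/b,\qquad0<\Lambda''\le2/d^2.$$
Choose a large constant $A$, and then a much larger constant $d_0$. While $d\ge d_0$, act greedily at price $\mu_t=\mu-A\Lambda'(D_t)$. When $d<d_0$, take the action that moves $D$ toward zero until $d\ge4d_0$. Such a forced phase lasts $O(1)$ steps.

Let $V_t=\Lambda(D_t)+\Lambda'(D_t)f_{\mu_t}(x_t)$. By Lemma 6, a greedy step has
$$\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\le-cA\Lambda'^2+v|\Lambda'|+C(d^{-2}+Ad^{-3}),$$
with $c,C$ independent of $A$. By our choice of $A$ and $d_0$, this is at most $-\Lambda'^2+C(v^2+b^{-2})$.

A forced phase lowers $\Lambda$ by at least $\log2$ and changes the other term of $V$ by $O(1/d_0)$. So it lowers $V$ by at least $1/2$.

Now $V_0\le C$ and $V\ge-C$. Hence the expected number of forced phases and the expected sum of $\Lambda'^2$ over greedy steps are both $O(1+T(v^2+b^{-2}))$. A greedy step has expected gap $O((\mu_t-\mu)^2)$, and a forced phase has expected gap $O(1)$. □

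For $q_j>\rho$, Lemma 8 with $\gamma_t=q_jt$ and $b=(q_j-\rho)L/2$ gives a plan of cost $O(L^{-2})$. It remains to treat a floor type. Fix $n$, $s>0$, $\delta>0$ and a large $K$.

*The Brownian control.* Let $\mathcal A$ be the open set of $n$-tuples of paths on $[0,K]$, starting at zero, that satisfy
$$Y_1>-s/2,\qquad Y_{i+1}-Y_i>-s,\qquad Y_n<s/2,\qquad|Y_i(K)|<\delta.$$
The first three conditions say that the paths $(i-\frac12)s+Y_i$ are ordered in $(0,ns)$. Thus
$$\Pr[B\in\mathcal A]\ge c(n,s,\delta)\,e^{-KE_n(ns)}.$$
By separability, there is a finite set $\Gamma\subset\mathcal A$ of piecewise linear tuples such that the union $\mathcal T$ of their open $\delta$-balls has probability at least $\Pr[B\in\mathcal A]/2$.

Apply (11) to a large multiple of the indicator of $\mathcal T^c$. For every $\varepsilon>0$, this gives a control $u$ with
$$\Pr\Big[B+\int u\notin\mathcal T\Big]<\varepsilon,\qquad\frac12\mathbb E\int u^2\le KE_n(ns)+C(n,s,\delta). \tag{17}$$
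Since $\mathcal T$ is open, $L^2$ approximation preserves (17). We may therefore take $u$ constant on the intervals of a finite grid containing the multiples of $K$. On each interval, it is a bounded continuous function of the earlier grid increments of $B$.

*The policy.* Put
$$q=\rho+(s+14\delta)\frac{\sigma\sqrt\tau}{L},\qquad Z_t=\frac{S_t-qt}{\sigma\sqrt\tau}.$$
Cut every lap in the same way into segments of $m$ steps, each followed by a *connector* of between $\tau$ and $2\tau$ steps. Group the laps $n$ at a time. Corresponding segments in a group form a cell. Let $Y_i$ be the increment of $Z$ on segment $i$ of a cell.

1. Within a cell, act greedily at price $\mu+\kappa\sigma u/\sqrt\tau$. Compute $u$ using the observed process $Y-\int u$ in place of $B$.
2. The cell *fails* when its history is no longer within $\delta$ of any member of $\Gamma$. At that step, choose a member that qualified one step earlier. For the rest of the cell, use Lemma 8 to keep $Y$ within $4\delta$ of that member.
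3. On each connector, use Lemma 8 to keep $Z$ within $\delta$ of the straight line from its current value to zero.

*Fairness.* Each segment starts with $|Z|\le\delta$. Throughout a cell, $Z$ is therefore within $5\delta$ of a single member of $\Gamma$, whether or not the cell fails. It follows that $|Z|\le7\delta$ on connectors.

The conditions defining $\mathcal A$ now give $Z_{t+L}-Z_t\ge-s-14\delta$ for all $t$. Across two groups, this uses $Y_n<s/2$ and $Y_1>-s/2$. By the choice of $q$, this inequality is exactly (1).

*Cost.* At the price used in item 1, the activation rate is $\rho+\sigma u/\sqrt\tau+o(\tau^{-1/2})$. The conditional gap is
$$\frac{G''(y)\dot y^2\kappa^2\sigma^2u^2}{2\tau}+o(1/\tau).$$
Also $q-\rho=o(\tau^{-1/2})$.

Consider the process that continues item 1 even after failure. Apply (13), (14) and the martingale central limit theorem on successive grid intervals. The estimates are uniform in the starting state. They show that $Y-\int u$ converges to a Brownian motion, and that the expected gap of the cell converges to $\frac12\kappa\sigma^2\mathbb E\int u^2$.

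The real process agrees with this one until failure. Since $\mathcal T$ is open, failure has probability at most $\varepsilon+o(1)$.

By Lemma 8, the expected gap after failure is at most a constant that depends on $\Gamma,n,K,\delta$ but not on $u$. Choose $\varepsilon$ to be its reciprocal. Each connector has expected gap at most $C(\delta)$. So a cell with its connectors has expected gap at most $\kappa\sigma^2KE_n(ns)+C(n,s,\delta)$.

A cell occupies $nK\tau$ steps, and $|Z_t|$ is bounded. Adding $\nu(q-\rho)$, we obtain a plan whose cost satisfies
$$\limsup L^{2/3}J\le\kappa\sigma^2\frac{\pi^2(n+1)(2n+1)}{12n^2s^2}+\frac{C(n,s,\delta)}K+\nu\sigma(s+14\delta).$$
Apply Lemma 2. Then let $K\to\infty$, $\delta\to0$ and $n\to\infty$, in that order, and take the infimum over $s$. The result is $\kappa\sigma^2\mathcal E(\nu/(\kappa\sigma))$, which matches the lower bound. If $\nu=0$, the infimum is zero, as required. □
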